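# A Pathwise Proof of Ergodicity for Regional Adaptive MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract**

Craiu, Rosenthal and Yang (2009) introduced the samplers RAPT, Dual RAPT and Mixed RAPT. Their theorems assert convergence in total variation for a target that is continuous on a compact support and positive in its interior, provided that any fixed proposal components are continuous and positive on the support. We give one short, self-contained proof for all three samplers. It rests on the fact that a positive nondecreasing sequence with bounded increments has consecutive ratios tending to one. The adapted parameters are built from such sequences, so adaptation diminishes on every sample path. No estimate of how often the chain moves or visits a region is needed. The proof covers parallel chains. For the tempered version we also show that the Gelman–Rubin rule ends each preliminary stage in finite time.

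*Keywords:* Adaptive Markov chain Monte Carlo, diminishing adaptation, Doeblin condition, parallel chains, regional adaptation.

## 1 Introduction

An adaptive Markov chain Monte Carlo (MCMC) sampler tunes its proposal distribution using its own output. This feedback can destroy convergence even when every available kernel preserves the target $\pi$, so each tuning rule needs a justification. Haario et al. (2001) gave one for the Adaptive Metropolis algorithm, and general criteria followed in Atchadé and Rosenthal (2005), Andrieu and Moulines (2006), Roberts and Rosenthal (2007) and Fort et al. (2011).

Craiu, Rosenthal and Yang (2009), henceforth CRY, let the proposal depend on the region occupied by the chain. Their ergodicity proof uses the coupling theorem of Roberts and Rosenthal (2007) and a uniform ergodicity theorem of Meyn and Tweedie (1993). Most of the effort goes into *diminishing adaptation*, the requirement that successive kernels become close. The obstacle is that the mixture weights have the form $d_1/(d_1+d_2)$, where the $d_j$ are average squared jumps. Small changes in the $d_j$ can produce large changes in the weights if the denominator is small. CRY split the kernel into four integrals, estimate differences of acceptance ratios and of weights, and argue that the total squared jump diverges almost surely. Adapted covariances are treated by analogy.

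Later general results leave this verification to the user. Laitinen and Vihola (2024) give an accessible martingale theory of ergodic averages, assuming control of the changes between successive kernels. Chotard (2026) assumes that the parameter increments vanish, together with continuity in the current state, which a regional proposal generally lacks. Other regional samplers are studied by Bai et al. (2011) and Pompe et al. (2020).

We remove the obstacle by measuring *relative* change. Running totals have vanishing relative change whether or not they diverge. This property survives sums, products and quotients, however small the denominators, and it survives the minimum in the Metropolis–Hastings rule. It therefore passes from the running totals to the density of accepted moves. The four integrals, the difference estimates and the divergence argument all become unnecessary.

To our knowledge this treatment of the weights is new. The other ingredients are familiar, and we prove them in the form needed. The minorization is that of CRY's Lemma 4.1. Comparing samplers through the density of accepted moves is standard (Tierney, 1998). For region-specific covariances, compare Pompe et al. (2020). Lemma 3.3 is a special case of the theorem of Roberts and Rosenthal (2007). Like them and Fort et al. (2011), we freeze the kernel for a fixed number of steps. Doeblin's classical contraction then reduces the comparison to a scalar recursion.

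Section 2 describes the algorithms, Section 3 contains the theorems and their proofs, and Section 4 discusses the scope of the argument.

## 2 Regional Adaptive Algorithms (RAPT)

Let the state space $\mathcal S\subset\mathbf R^k$ be partitioned into Borel sets $\mathcal S_1,\mathcal S_2$, and put $\mathcal S_0=\mathcal S$. The chain starts from an arbitrary distribution on $\mathcal S$. From the state $x$ at time $n$, it proposes $y$ with density

$$
q_n(x,y)=(1-\beta)\sum_{i,j=1}^2 1_{\mathcal S_i}(x)\,\lambda_j^{(i)}(n)\,g_{j,n}(x,y)+\beta\, g_{0,n}(x,y), \tag{1}
$$

and accepts with probability

$$
\min\left\{1,\frac{\pi(y)q_n(y,x)}{\pi(x)q_n(x,y)}\right\}.
$$

Proposals outside $\mathcal S$ are rejected. If $\pi(x)=0$, proposals in $\mathcal S$ are accepted.

Consider the steps completed by time $n$ that began in $\mathcal S_i$ and used component $j$. Let $N_j^{(i)}(n)$ be their number and $D_j^{(i)}(n)$ the sum of their squared lengths, a rejected step having length zero. The weights are

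$$
\lambda_j^{(i)}=\frac{d_j^{(i)}}{d_1^{(i)}+d_2^{(i)}},\qquad d_j^{(i)}=\frac{D_j^{(i)}}{N_j^{(i)}}, \tag{2}
$$

with $\lambda_j^{(i)}=1/2$ or $d_j^{(i)}=0$ when the corresponding denominator vanishes.

In *RAPT*, $\beta=0$ and $g_{j,n}=g_j$ are fixed densities. In *Mixed RAPT*, $\beta\in[0,1]$ is constant and $g_{j,n}(x,\cdot)$ is Gaussian with mean $x$ and covariance

$$
C_j(n)=s\,\{\mathrm{Cov}_j(n)+\epsilon\,\mathbf I\},\qquad j=0,1,2. \tag{3}
$$

Here $s,\epsilon>0$ are constants, and $\mathrm{Cov}_j(n)$ is the sample covariance of the states up to time $n$ that lie in $\mathcal S_j$. *Dual RAPT* is Mixed RAPT with $\beta=0$.

The parameters may be held at their initial values for a fixed initial period. Each $C_j$ keeps its fixed positive definite initial value while $\mathcal S_j$ contains fewer than two samples. CRY's formula for the global covariance also carries a condition $\mathrm{Tr}(C)\le M$, with no rule for when it fails. On a compact space the trace is bounded, and we take $M$ large enough that their formula is always defined.

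### 2.1 Parallel and Tempered Versions (INCA/TINCA)

Under *inter-chain adaptation* (INCA), $K$ chains share the proposal (1) and move independently given the past. The statistics in (2) and (3) are pooled over the chains. We write $X_n\in\mathcal S^K$ for the joint state, so that $K=1$ is the single-chain case.

The *tempered* version (TINCA) runs $K\ge2$ such chains through a finite decreasing list of temperatures ending at $1$. At temperature $T$ the target is $\pi_T\propto\pi^{1/T}$. Each stage inherits the parameters of the previous one, and the running totals may be kept or restarted. A stage with $T>1$ ends once $R<1+\xi$, where $\xi>0$ and $R$ is checked along a fixed infinite schedule.

Here $R$ is the statistic of Gelman and Rubin (1992). For one coordinate and $n$ draws per chain,

$$
R=\frac{n-1}{n}+\frac{K+1}{K}\cdot
\frac{\text{sample variance of the chain means}}{\text{average within-chain sample variance}}.
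$$

We use only the following property: $R\to1$ in probability if the empirical first and second moments of all chains converge in probability to those of a common density. The maximum over coordinates has this property too, as do the corrected and multivariate forms of Brooks and Gelman (1998).

## 3 Theoretical Results

Write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. We call an algorithm *ergodic* if, for every initial distribution on $\mathcal S^K$,

$$
\|\mathcal L(X_n)-\pi^{\otimes K}\|\longrightarrow0 .
$$

In particular, the law of each chain then converges to $\pi$. The assumption on the target is the one made by CRY.

**(A1)** The set $\mathcal S$ is compact. The density $\pi$ vanishes off $\mathcal S$, and its restriction to $\mathcal S$ is continuous and is positive at interior points.

For RAPT the fixed components need a hypothesis as well.

**Theorem 3.1.** *Let (A1) hold, and let $g_1,g_2$ be continuous and strictly positive on $\mathcal S\times\mathcal S$. Then RAPT is ergodic for every $K\ge1$.*

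The Gaussian components (3) need none.

**Theorem 3.2.** *Let (A1) hold. Then Dual RAPT and Mixed RAPT are ergodic for every $K\ge1$.*

The last statement concerns tempering.

**Theorem 3.3.** *Under the hypotheses of Theorem 3.1 or 3.2, the corresponding TINCA algorithm of Section 2.1 reaches temperature $1$ in almost surely finite time and is ergodic.*

Together these give Theorems 4.1–4.3 of CRY, including the INCA and TINCA versions.

### 3.1 Theorem Proofs

Call a sequence $(a_n)$ of nonnegative numbers, or of nonnegative functions on $\mathcal S\times\mathcal S$, *steady* if for every $r>1$ there is an $n_0$ such that

$$
r^{-1}a_n\le a_{n+1}\le r\,a_n\qquad\text{everywhere, for all } n\ge n_0. \tag{4}
$$

Finitely many terms are irrelevant, and a sequence that does not depend on $n$ is steady. Adding, multiplying and dividing the inequalities (4) shows that sums and products of steady sequences are steady, as are quotients with positive denominators.

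A *tally* is a nonnegative nondecreasing sequence of numbers with bounded increments. **Every tally is steady.** This is clear for the zero sequence. Any other tally is eventually positive, and

$$
\frac{a_{n+1}-a_n}{a_n}\longrightarrow0,
$$

because the numerator tends to zero if the tally is bounded, and the denominator tends to infinity if it is not.

**Lemma 3.1.** *Under the hypotheses of Theorem 3.1 or 3.2, $(q_n)$ is steady on every sample path. Moreover, $q_n\ge c$ on $\mathcal S\times\mathcal S$ for a nonrandom constant $c>0$.*

*Proof.* Fix a path. By (1), it suffices to show that the weights are steady, and that the components are steady and bounded below by such a constant.

Since $\mathcal S$ is bounded, $N_j^{(i)}$ and $D_j^{(i)}$ are tallies. So each $d_j^{(i)}$ is either identically zero or eventually a quotient of positive tallies. Hence each weight is eventually equal to $1/2$, or eventually a quotient of steady sequences with positive denominator. In both cases it is steady.

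The components of RAPT do not depend on $n$, and they have a positive minimum by compactness.

For the components (3), translate the coordinates so that $\mathcal S\subset[0,B]^k$. This changes no covariance. If $\mathcal S_j$ never contains two samples, $C_j$ is constant. Otherwise the $(a,b)$ entry of $\mathrm{Cov}_j(n)$ is eventually

$$
\frac{\sum x_ax_b}{N-1}-\frac{(\sum x_a)(\sum x_b)}{N(N-1)},
$$

where the sums run over the $N\ge2$ samples in $\mathcal S_j$. Both terms lie in $[0,2B^2]$ and are steady, being built from tallies. Their increments therefore tend to zero, so $C_j(n+1)-C_j(n)\to0$.

This bound on the entries and the term $\epsilon\mathbf I$ in (3) confine all the $C_j(n)$ to a nonrandom compact set $\mathbb M$ of positive definite matrices. The Gaussian log-density is bounded and uniformly continuous in $(C,x,y)\in\mathbb M\times\mathcal S\times\mathcal S$. Boundedness gives $c$. Uniform continuity gives $\log g_{j,n+1}-\log g_{j,n}\to0$ uniformly, which is steadiness. $\square$

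Let $P_n$ be the single-chain kernel with proposal $q_n$. For kernels, write $\|P-P'\|=\sup_x\|P(x,\cdot)-P'(x,\cdot)\|$.

**Lemma 3.2.** *Under the same hypotheses, there is a nonrandom $\delta\in(0,1]$ such that, on every sample path,*

$$
\pi P_n=\pi,\qquad P_n(x,\cdot)\ge\delta\pi\ \text{ for all }x,\qquad \|P_{n+1}-P_n\|\to0. \tag{5}
$$

*Proof.* For $x,y\in\mathcal S$, the density of accepted moves is

$$
p_n(x,y)=\min\left\{q_n(x,y),\ \frac{\pi(y)}{\pi(x)}\,q_n(y,x)\right\},
$$

read as $q_n(x,y)$ when $\pi(x)=0$. Thus

$$
P_n(x,A)=1_A(x)+\int_{\mathcal S}\{1_A(y)-1_A(x)\}\,p_n(x,y)\,dy. \tag{6}
$$

The symmetry of $\pi(x)p_n(x,y)$ gives $\pi P_n=\pi$. With $\delta=c/\sup\pi$, both entries of the minimum are at least $\delta\pi(y)$, so $P_n(x,\cdot)\ge\delta\pi$.

Finally, whenever (4) holds for $q_n$, it holds for both entries of the minimum and hence for $p_n$. Then $|p_{n+1}-p_n|\le(r-1)p_n$. Since $\int p_n(x,y)\,dy\le1$, equation (6) gives $\|P_{n+1}-P_n\|\le r-1$. By Lemma 3.1, this holds eventually for every $r>1$. $\square$

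It remains to deduce convergence from (5).

**Lemma 3.3.** *Let $(Z_n)$ take values in a Borel subset of a Euclidean space and be adapted to a filtration $(\mathcal F_n)$. Suppose that $\mathbf P(Z_{n+1}\in A\mid\mathcal F_n)=P_n(Z_n,A)$, where the $P_n$ are $\mathcal F_n$-measurable kernels satisfying (5) for a probability measure $\pi$ and a constant $\delta\in(0,1]$. Then, for each $m\ge0$,*

$$
\limsup_{n\to\infty}\Delta_m(n)\le(1-\delta)^m,\qquad\text{where }\ \Delta_m(n)=\mathbf E\,\|\mathcal L(Z_{n+m}\mid\mathcal F_n)-\pi\|. \tag{7}
$$

*In particular, $\|\mathcal L(Z_n)-\pi\|\to0$.*

*Proof.* Fix $n$ and put

$$
\mu_m=\mathcal L(Z_{n+m}\mid\mathcal F_n),\qquad e_{n,m}=\|P_{n+m}(Z_{n+m},\cdot)-P_n(Z_{n+m},\cdot)\|.
$$

Since $P_n$ is $\mathcal F_n$-measurable,

$$
\mu_{m+1}(A)-\mu_mP_n(A)=\mathbf E\big[P_{n+m}(Z_{n+m},A)-P_n(Z_{n+m},A)\mid\mathcal F_n\big].
$$

Taking the supremum over a countable generating algebra gives $\mathbf E\|\mu_{m+1}-\mu_mP_n\|\le\mathbf E\,e_{n,m}$.

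By (5), applied to $A$ and to its complement, the function $h(x)=P_n(x,A)-\delta\pi(A)$ takes values in $[0,1-\delta]$. Since $\pi P_n=\pi$,

$$
|\mu_mP_n(A)-\pi(A)|=\left|\int h\,d(\mu_m-\pi)\right|\le(1-\delta)\|\mu_m-\pi\|.
$$

The triangle inequality now gives

$$
\Delta_{m+1}(n)\le(1-\delta)\,\Delta_m(n)+\mathbf E\,e_{n,m}.
$$

For fixed $m$, we have $e_{n,m}\le\sum_{t=n}^{n+m-1}\|P_{t+1}-P_t\|\to0$ and $e_{n,m}\le1$, so $\mathbf E\,e_{n,m}\to0$. Induction from $\Delta_0\le1$ proves (7). The last claim follows because $\|\mathcal L(Z_{n+m})-\pi\|\le\Delta_m(n)$ and $m$ is arbitrary. $\square$

*Proof of Theorems 3.1 and 3.2.* Let $\mathcal F_n$ record the states up to time $n$ and the components used to produce them. Given $\mathcal F_n$, the joint state moves according to $P_n^{\otimes K}$. By Lemma 3.2, this kernel preserves $\pi^{\otimes K}$, dominates $\delta^K\pi^{\otimes K}$, and satisfies

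$$
\|P_{n+1}^{\otimes K}-P_n^{\otimes K}\|\le K\|P_{n+1}-P_n\|\to0.
$$

Apply Lemma 3.3 to $(X_n)$. $\square$

*Proof of Theorem 3.3.* First, (7) implies a weak law of large numbers. Let $|f|\le1$ and $\int f\,d\pi=0$. For $u\le t-m$, conditioning on $\mathcal F_{t-m}$ gives $|\mathbf E f(Z_u)f(Z_t)|\le2\Delta_m(t-m)$. At most $2mn$ pairs in $\{1,\dots,n\}^2$ have $|u-t|<m$, so

$$
\mathbf E\left(\frac1n\sum_{t=1}^nf(Z_t)\right)^2\le\frac{2m}{n}+\frac4n\sum_{t=1}^n\Delta_m(t).
$$

Letting $n\to\infty$ and then $m\to\infty$ shows that the left side tends to zero.

Now suppose that the stage at temperature $T$ begins at an almost surely finite stopping time $\tau$. Condition on an event $\{\tau=t\}$ of positive probability, and consider the process that stays at temperature $T$ forever. The proof of Lemma 3.1 does not involve the target, and $\pi_T$ satisfies (A1). So the preceding proofs apply from time $t$ onward. This process is therefore ergodic to $\pi_T$ and obeys the weak law.

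In particular, the empirical first and second moments of every chain converge in probability to those of $\pi_T$, so $R\to1$ in probability. The probability that every check fails is thus zero. For $T>1$, the actual algorithm agrees with this process until the first successful check, so the stage ends almost surely.

By induction, the final stage begins at an almost surely finite time $\tau$. Dominated convergence then gives

$$
\|\mathcal L(X_n)-\pi^{\otimes K}\|\le\sum_t\mathbf P(\tau=t)\,\|\mathcal L(X_n\mid\tau=t)-\pi^{\otimes K}\|\longrightarrow0. \qquad\square
$$

## 4 Conclusions and Further Work

For these samplers, diminishing adaptation is a deterministic property of the update formulas. Working with relative change also avoids two delicate points in CRY's Lemma 4.2. One estimate there contains a factor $1/\pi(x)$, which (A1) does not bound uniformly in $x$. Another updates $d_j^{(i)}(n)$ as an average of $n$ terms, although it averages only $N_j^{(i)}(n)$ terms. That count can stay bounded, because a component is no longer proposed from a region where its weight is zero. The argument above allows both a target that vanishes on the boundary and counts that stop growing.

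Continuity of $\pi$ was used only to obtain $\sup\pi<\infty$. The same proof works for any finite number of regions and components, and with any bounded nonnegative score in place of the squared jump.

We have not obtained a rate of convergence, since the index $n_0$ in (4) depends on the path. Unbounded state spaces would also need further ideas, because both the bounded increments and the uniform minorization can then fail.
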